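# Geodemographic Influence Maximization on Long Trips: Beyond the Pipage Ratio

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If people move by point-to-point transition probabilities, what share of the best possible audience can an efficient choice of ad locations guarantee? Zhang et al. posed this problem as *geodemographic influence maximization* (GIM) and obtained the ratio $\frac12(1-\frac1e)$. Known methods raise the ratio to $1-\frac1e$ and, when a trip has at most $K$ moves, to $1-\frac1e+\Theta(1/K)$. We improve the order of the last term. For an absolute constant $c>0$ and every sufficiently large $K$, we achieve $1-\frac1e+K^{-1+c}$ on all networks, with arbitrary costs and spectator distributions. For small fixed $\zeta>0$ and large $K$, we achieve $1-\frac1e+\frac14K^{-1/2-\zeta}$ on networks where a walk leaves and revisits a location within $K$ moves with probability at most $K^{-1/2-\zeta}$. Both algorithms are randomized and run in polynomial time for each fixed $K$.

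## 1 INTRODUCTION

An outdoor advertiser often knows where trips begin and how people move between neighboring places, but does not know their full routes. GIM [14] models this situation by a Markov chain on points of interest (POIs). The task is to buy POIs within a budget so that as many trips as possible meet a bought one.

Zhang et al. [14, Theorem 3.3] prove that a greedy algorithm has ratio $\frac12(1-\frac1e)$. Two better guarantees follow from earlier work. The objective is monotone and submodular, so Sviridenko's algorithm [13] gives $1-\frac1e$. It is also a coverage function in which each trip can be covered by at most $K+1$ POIs. Pipage rounding [1], with a few guessed items to handle the budget, therefore gives

$$1-\Big(1-\frac1{K+1}\Big)^{K+1}=1-\frac1e+\Theta\Big(\frac1K\Big)$$

in polynomial time for fixed $K$. To our knowledge, this is the best previous ratio for large $K$. Neither argument uses the Markov property.

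In this paper, we use that property to enlarge the surplus over $1-\frac1e$ by a polynomial factor. For sufficiently large $K$, the surplus becomes $K^{-1+c}$ on every instance (Theorem 3.1). It becomes nearly $K^{-1/2}$ when returns to a POI are rare (Theorem 3.2), as in networks without short cycles or with small transition probabilities.

The underlying idea is that a Markov trip keeps no memory beyond its current POI. When independent rounding is nearly tight, this forces each POI to reveal a position on a clock that runs along the trips. Buying POIs at regular clock positions wastes fewer ads on people who have already been reached.

The results are asymptotic. The constant $c$ is small, the running time is $n^{O(K)}$ on $n$ POIs, and we claim no gain over pipage rounding at the value $K=5$ used in the experiments of [14].

## 2 RELATED WORK

**Budgeted coverage** admits ratio $1-\frac1e$ [7, 13], which is optimal for general set systems unless P = NP [5]. The rule used in [14], the better of greedy and the best singleton, has exact ratio about $0.42944$ over monotone submodular functions [2]. Better ratios are known for restricted set systems. Examples are bounded frequency [1], frequency two under a cardinality constraint [12], and geometric ranges [3].

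**Hitting random walks** has been studied as random-walk domination [10] and as interdiction of Markovian evaders [6], with greedy guarantees from submodularity. The related linear threshold influence problem is APX-hard even on acyclic graphs [11].

The closest earlier result is that of Ageev and Sviridenko [1]. Their ratio cannot be improved relative to the standard coverage LP, even for GIM. Take uniform transitions on $n$ POIs, unit costs, budget $n/(K+1)$, and one $K$-move spectator per POI. As $n\to\infty$, the LP covers almost everyone, while a feasible set covers at most the fraction displayed above.

We therefore use the Lasserre relaxation [9]. We also borrow partial enumeration [7, 13], pipage rounding [1], Gaussian hashing [4], correlated sampling [8], and the classical threshold rounding of cut relaxations.

| Symbol | Description |
|---|---|
| $\psi$ | $1-1/e$ |
| $x(B)$ | Length of a POI set $B$: the sum of its fractional values |
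| $\nu$ | Law of a typical point of a trip |
| $A,\ Q$ | POIs visited up to that point, and from it on |
| $\varepsilon$ | Target surplus |
| $\rho$ | Precision of the coarse clock $\theta$ |
| $\Delta,\ \delta$ | Spacing of checkpoints; period of the rounding |

Table 1: Main notation

## 3 PRELIMINARY

We first state the problem and our theorems, and then reduce the theorems to a fractional problem.

### 3.1 Problem Definition

An instance has a set $V$ of $n$ POIs with positive costs, a budget $L$, and transition probabilities that sum to one at each POI. There are $spec(u,k)$ spectators who start at $u$ and make $k\le K$ moves.

A *trip* $W=(X_0,\dots,X_k)$ has weight $\mu(W)$, equal to $spec(X_0,k)$ times the probability of its moves. We use the same symbol for a walk and for its set of POIs. The goal is to maximize

$$F(S)=\mu\{W:W\cap S\ne\emptyset\}\quad\text{subject to}\quad cost(S)\le L.$$

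We denote the optimum by $\mathrm{OPT}$ and assume it is positive.

**Theorem 3.1.** *There are absolute constants $c>0$ and $K_0$ with the following property. For every GIM instance with $K\ge K_0$, a randomized algorithm finds, with probability at least $2/3$, a feasible set $S$ with*

$$F(S)\ge\big(1-\tfrac1e+K^{-1+c}\big)\,\mathrm{OPT}.$$

*Its running time is $n^{O(K)}$ times a polynomial in the input size.*

Let $p_{\rm ret}$ be the maximum, over POIs $u$, of the probability that a walk from $u$ leaves $u$ and comes back within $K$ moves.

**Theorem 3.2.** *Fix $0<\zeta\le1/25$. If $K\ge K_0(\zeta)$ and $p_{\rm ret}\le K^{-1/2-\zeta}$, the same holds with ratio $1-\frac1e+\frac14K^{-1/2-\zeta}$.*

The condition on $p_{\rm ret}$ holds if no cycle has length between $2$ and $K$. It also holds if all transitions between distinct POIs have probability at most $K^{-2}$.

### 3.2 A Basic Relaxation

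For $y\in[0,1]^V$, define

$$\mathrm{miss}_W(y)=\prod_{v\in W}(1-y_v),\qquad F(y)=\int(1-\mathrm{miss}_W(y))\,d\mu,$$

and extend $cost$ linearly. Let $h_B(S)$ be the indicator of $S\cap B\neq\emptyset$, and let $N_W(S)=|S\cap W|$.

We guess a POI $o$ of largest singleton value in an optimal set, and forbid every POI whose singleton value is larger. We then solve the following semidefinite program. Its variable is a linear functional $\tilde E$ on functions of $S$ of degree at most $4K+4$, and its objective is to maximize $\tilde EF$. With $x_v=\tilde Eh_{\{v\}}$, the constraints are:

- $\tilde E1=1$, and $\tilde Ef^2\ge0$ for all $f$ of degree at most $2K+2$;
- $cost(x)\le L$, and $x_v=0$ for forbidden $v$.

On any $2K+2$ POIs, $\tilde E$ is the expectation of a true distribution, whose probabilities we write as $\tilde P$. Also, $\langle f,g\rangle=\tilde E fg$ is a positive semidefinite inner product on functions of degree at most $K+1$. We scale $\mu$ so that $\tilde EF=1$; hence $\mathrm{OPT}\le1$.

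A vector $y\in[0,1]^V$ is *successful* if it vanishes on forbidden POIs, $cost(y)\le L$, and $F(y)\ge\psi+\varepsilon$.

**Lemma 3.3.** *A successful vector yields a feasible set of value at least $(\psi+\varepsilon/4)\mathrm{OPT}$.*

*Proof.* The function $F$ is convex along any cost-preserving exchange between two coordinates. As in [1], such exchanges leave at most one fractional coordinate without decreasing $F$. Dropping that coordinate gives value at least $(\psi+\varepsilon)\mathrm{OPT}-F(\{o\})$.

Alternatively, buy $o$ and apply to the residual instance the $\psi$-approximation for monotone submodular maximization under a budget [13]. This gives at least $\psi\,\mathrm{OPT}+F(\{o\})/e$. The first set suffices if $F(\{o\})\le\frac34\varepsilon\,\mathrm{OPT}$, and the second suffices otherwise. □

## 4 OVERVIEW

Section 5 handles the instances where $x$, or a simple adaptive modification of it, is successful. On the remaining instances, trips have length close to one, and two trips through a POI share little length. Section 6 then builds a coarse clock on the POIs. Section 7 refines it into arcs on a circle that nearly tile along a walk. Section 8 rounds these arcs.

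**Algorithm 1: Clock-Round**

1. For each guess $o$, solve the relaxation and make $x$ a candidate.
2. Draw $K^2$ vectors from each of the samplers in Lemmas 5.3 and 8.1.
3. Add their completions (Lemma 5.2) to the candidates.
4. Apply the procedures of Lemma 3.3 to all candidates and return the best set.

**Conventions.** Throughout, $K$ is large, and $\varepsilon,\rho,\delta,\Delta$ are fixed negative powers of $K$. A quantity is *negligible* if it is $K^{-\Omega(1)}$. We write $a\ll b$ if $a/b$ is negligible, and *w.h.p.* means with negligible failure probability. Implicit constants depend only on lower bounds for the exponents in the assumed relations $\ll$, never on the instance. We always assume

$$1/K\le\varepsilon\le K^{-1/2},\qquad K^{-1/100}\le\delta\ll\Delta\ll1 .$$

## 5 TIGHT INSTANCES

If $x$ is successful we are done, so assume from now on that $F(x)<\psi+\varepsilon$.

### 5.1 Typical Points

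List the distinct POIs of a walk in order of first visit. Give them consecutive *level intervals* of lengths $x_v$, starting at $0$. Let $W^\circ$ be the set of POIs of $W$ whose intervals start below $1$, so that $x(W^\circ)\le2$.

A *typical point* is a pair $(W,a)$ with $0\le a<x(W^\circ)$, drawn from the probability law $\nu$ proportional to $\mu(W)\,da$. Let $v$ be the POI at level $a$, first visited at time $t$, and put

$$A=\{X_0,\dots,X_t\},\quad Q=(X_t,\dots,X_k),\quad J=k-t,\quad \mathrm{ov}=x(A\cap Q).$$

The *past* is $(X_0,\dots,X_t,k,a)$. We extend every trip to an infinite walk. The condition $v\in W^\circ$ depends only on the past. Hence, **given the past, the continuation is an ordinary walk from $v$**. We write $\nu_u$ for $\nu$ conditioned on $v=u$.

**Lemma 5.1.** *We have $1\le\int x(W^\circ)\,d\mu\le1+O(\varepsilon)$, and*

$$E_\nu\min(1,|x(W)-1|)=O(\varepsilon),\qquad E_\nu\tilde P(N_W\ne1)=O(\varepsilon).$$

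*Moreover, $F(y)\ge1-E_\nu\mathrm{miss}_W(y)-O(\varepsilon)$ for every $y$.*

*Proof.* Put $m_W=\min(1,x(W))$ and $d_W=\min(1,|x(W)-1|)$. Concavity gives

$$1-\mathrm{miss}_W(x)\ge1-e^{-x(W)}\ge\psi m_W+m_Wd_W/(2e).$$

Also $\tilde Eh_W\le m_W$ and $\int\tilde Eh_W\,d\mu=1$. Therefore both $\int m_Wd_W\,d\mu$ and $\int(m_W-\tilde Eh_W)\,d\mu$ are $O(\varepsilon)$. The claims now follow from $0\le x(W^\circ)-m_W\le m_Wd_W$, from $F(y)\ge\int m_W(1-\mathrm{miss}_W(y))\,d\mu$, and from

$$\tilde P(N_W\neq1)\le(1-\tilde Eh_W)+(x(W)-\tilde Eh_W)=|x(W)-1|+2(m_W-\tilde Eh_W).\quad\square$$

Since $a$ is uniform given $W$, we also have the following facts.

- **(T1)** If $s\ge0$ is independent of $(W,a)$, the law of $(W,a+s)$ is within total variation $O(Es+\varepsilon)$ of $\nu$. For fixed $s$, we have $P(x(Q)\le s)=O(s+\varepsilon)$.
- **(T2)** A POI set $B$ occupies an expected length of at most $s\,\nu(v\in B)$ among the levels of $W^\circ$ in $[a,a+s]$.

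### 5.2 Meeting the Budget

A sampler of vectors $y\in[0,1]^V$ is *good* if $Ey\le x/4$ and

$$E_yE_\nu\mathrm{miss}_W(y)\le e^{-1/4}-C_0\varepsilon,$$

where $C_0$ is a large absolute constant.

If $cost(y)=tL$, the *completion* of $y$ is $y/t$ when $t>1$. When $t\le1$, it has coordinates $1-(1-y_v)(1-(1-t)x_v)$. In both cases its cost is at most $L$.

**Lemma 5.2.** *The completion of a vector from a good sampler is successful with probability at least $\varepsilon$.*

*Proof.* Let $\ell(t)$ be the tangent to $1-e^{-t}$ at $t=1/4$. Suppose the completion $y'$ is not successful.

If $t\le1$, then

$$F(y')-F(y)\ge(1-e^{t-1})\int m_W\,\mathrm{miss}_W(y)\,d\mu\ge(1-e^{t-1})(1-F(y)).$$

This gives $F(y)\le1-e^{-t}+3\varepsilon\le\ell(t)+3\varepsilon$. If $t>1$, concavity along rays gives $F(y)\le t(\psi+\varepsilon)\le te^{-1/4}\le\ell(t)$.

By Lemma 5.1, failure thus implies $1-E_\nu\mathrm{miss}_W(y)-\ell(t)\le C_0\varepsilon/2$. The left side is always at most $1$. Its mean is at least $C_0\varepsilon$, since $Et\le1/4$. The claim follows. □

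### 5.3 Trips Share Little Length

**Lemma 5.3.** *Let $W'$ be an independent sample from $\nu_v$. Either the sampler defined below is good, or*

$$E\min(1,x(W\cap W'))=O(\varepsilon).\tag{1}$$

*Proof.* Put each $u$ in a set $S_1$ independently with probability $x_u/8$. Let $p_u=\nu_u(W\cap S_1\ne\emptyset)$, taken as zero if $\nu_u$ is undefined, and let $\hat p_u=p_u-Ep_u$. Set $y_u=1$ on $S_1$ and $y_u=x_u(1-\hat p_u)/8$ elsewhere. Then $Ey\le x/4$, and

$$\mathrm{miss}_W(y)\le1[W\cap S_1=\emptyset]\exp\!\Big(-\frac{x(W^\circ)}8\big(1-E_\nu[\hat p_v\mid W]\big)\Big).$$

Replacing $x(W^\circ)$ by $1$ costs $O(\varepsilon)$ in expectation. Now use Jensen's inequality, the bound $e^s\le1+s+s^2$ for $|s|\le1$, and the identity $E[(1-p_v)\hat p_v]=-E\hat p_v^2$. They give

$$E\,\mathrm{miss}_W(y)\le e^{-1/4}-\tfrac7{64}e^{-1/8}E\hat p_v^2+O(\varepsilon).$$

So the sampler is good unless $E\hat p_v^2=O(\varepsilon)$. Finally,

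$$E\hat p_v^2=E\Big[\prod_{u\in W\cup W'}(1-\tfrac{x_u}8)\Big(1-\prod_{u\in W\cap W'}(1-\tfrac{x_u}8)\Big)\Big].$$

The integrand is $\Omega(x(W\cap W'))$ when $x(W),x(W')\le2$, and this condition fails with probability $O(\varepsilon)$. □

From now on we assume (1).

**Corollary 5.4.** *We have $Ex_v=O(\varepsilon)$, and $P(\mathrm{ov}\ge s)=O(\sqrt{\varepsilon/s})$ for $0<s\le1$. In particular, $E\min(1,\mathrm{ov})=O(\sqrt\varepsilon)$.*

*Proof.* The first claim holds because $v\in W\cap W'$.

For the second, let $J'$ be the number of moves that $W'$ has left at $v$, and let $u=P(J'\ge J\mid v,J)$. Then $P(u\le\gamma)\le\gamma$ for every $\gamma$. When $J'\ge J$, the next $J$ moves of $W'$ form an independent copy of $Q$. Hence (1) gives $E[u\,1(\mathrm{ov}\ge s)]=O(\varepsilon/s)$. It follows that $P(\mathrm{ov}\ge s)\le\gamma+O(\varepsilon/(s\gamma))$. Take $\gamma=\sqrt{\varepsilon/s}$, and integrate over $s$ for the last claim. □

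## 6 A COARSE CLOCK

Make each POI $u$ a *checkpoint* independently with probability $1-e^{-x_u/\Delta}$. A *leg* is a walk that stops as soon as it is at a checkpoint, and stops at any other POI with probability $K^{-2}$.

Let $\Lambda$ be the leg that follows the continuation from a typical point, and let $w$ be its end. We can generate the checkpoints of $W$ by a Poisson process of rate $1/\Delta$ on its levels. By Corollary 5.4, w.h.p. $A\cap Q$ contains no checkpoint. So w.h.p. the leg ends inside the trip, at the first visit to the POI at level $a+s$, where $s$ is an independent exponential variable of mean $\Delta$.

By (T1), **the end of the leg is again a typical point, up to negligible total variation**. We mark its data with a superscript $+$. Also, w.h.p. the leg has at most $K$ moves and $x(\Lambda)\le2\Delta\log K$.

**Lemma 6.1.** *Let $\varepsilon\ll\rho\le K^{-1/2}$. We can sample a function $\theta:V\to[-1,1]$, independently of the checkpoints, such that w.h.p.*

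$$|x(\Lambda)+\theta(w)-\theta(v)|\le3\rho.$$

Each spectator has a clock of their own, namely $r=1-x(A)$. However, spectators at the same POI have different values of $r$. We use the relaxation to give them labels that determine $r$ and rarely change. Neighboring POIs can then agree on a label to follow.

### 6.1 Feature Construction

For a walk $Q$ of at most $K$ moves, define a function $z_Q$ of $S$. If $S$ misses $Q$, let $z_Q(S)=0$. Otherwise let $z_Q(S)=(\rho+\ell)^{-1/2}$, where $\ell$ is the length of the POIs that $Q$ first visits at or after its first visit to $S$. Summing over the first POI hit gives

$$\|z_Q\|^2\le\ln(1+(K+1)/\rho)=O(\log K).$$

Let $z(u,j)$ be the mean of $z_Q$ over $j$-move walks from $u$.

Call a past *reliable* if, conditionally on it and with probability at least $1-K^{-c'}$, each of $|x(W)-1|$, $\tilde P(N_W\ne1)$ and $\mathrm{ov}$ is at most $\rho K^{-c'}$. For a small enough constant $c'>0$, the past is reliable w.h.p. This follows from Lemma 5.1, Corollary 5.4 and Markov's inequality.

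**Lemma 6.2.** *If two reliable pasts at the same POI $v$ have $|r-r'|\ge\rho$, then $\|z(v,J)-z(v,J')\|\ge1/2$.*

*Proof.* Say $d=r'-r\ge\rho$, and let $f=h_A-h_{A'}$. Give both pasts the same continuation, and suppose it meets the bounds in the definition for both.

Then $x(Q)=r\pm o(\rho)$ and $x(Q')=r'\pm o(\rho)$. So $Q$ is a prefix of $Q'$, and $\Gamma=Q'\setminus Q$ has length $d\pm o(\rho)$. Further,

$$x(\Gamma)\ge\tilde Eh_\Gamma\ge\tilde Eh_{W'}-x(W'\setminus\Gamma)\ge x(\Gamma)-o(\rho).$$

Outside an event of $\tilde P$-probability $o(\rho)$, the set $S$ meets each of $W,W'$ in exactly one POI and avoids $A\cap Q$ and $A'\cap Q'$. In that case $f=h_{Q'}-h_Q=h_\Gamma$. If moreover $h_\Gamma=1$, then $z_Q=0$ and $z_{Q'}\ge(\rho+x(\Gamma))^{-1/2}$. Since both features are bounded by $\rho^{-1/2}$, we get

$$\|f\|^2\le(1+o(1))d,\qquad\langle f,z_{Q'}-z_Q\rangle\ge(1-o(1))\sqrt{d/2}.$$

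The function $f$ does not depend on the continuation. Average over continuations; the exceptional ones contribute $o(\|f\|)$. Cauchy–Schwarz completes the proof. □

**Lemma 6.3.** *Let $z=z(v,J)$ and $z^+=z(w,J^+)$, with $z^+=0$ if the leg outlasts the trip. Then $E\|z^+-z\|^2$ is negligible.*

*Proof.* If $S$ misses $\Lambda$, the lengths defining $z_Q$ and $z_{Q^+}$ differ by at most $\mathrm{ov}^+$. If $S$ meets $\Lambda$, then $z_Q^2\le1/(x(Q)-x(\Lambda))$. In this second case, $z_{Q^+}\neq0$ requires that $N_W\ne1$ or that $S$ meet $A^+\cap Q^+$. Thus

$$\|z_Q-z_{Q^+}\|^2=O\Big(\Big(\frac{\mathrm{ov}^+}\rho\Big)^2\log K+\frac{x(\Lambda)}{x(Q)-x(\Lambda)}+\frac{\tilde P(N_W\neq1)+\mathrm{ov}^+}\rho\Big).$$

W.h.p. this is negligible, since $x(Q)\ge\sqrt\Delta$ w.h.p. The Markov property at the two ends of the leg gives

$$E\|z^+-z\|^2=E\|z^+\|^2-E\|z\|^2-2E\langle z,z_{Q^+}-z_Q\rangle .$$

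All squared norms are $O(\log K)$, so the last term is negligible. The difference of the first two terms is negligible because the end of the leg is typical. □

### 6.2 Proof of Lemma 6.1

Hash a vector $z$ to $\lceil\log^2K\rceil$ bits $\lfloor\langle g_i,z\rangle+u_i\rfloor\bmod2$, with independent standard Gaussian vectors $g_i$ and uniform $u_i\in[0,1]$. A bit separates two vectors with probability at most their distance. It separates them with probability $\Omega(1)$ if their distance is at least $1/2$. The *label* $\lambda$ of a point is the hash of $z(v,J)$.

*Labels determine $r$.* There are only $K+1$ features at $v$. So w.h.p. the hash separates all pairs of them at distance at least $1/2$. By Lemma 6.2, reliable pasts at $v$ with the same label then have values of $r$ within $\rho$ of each other.

For the chosen hash, let $\theta(v,\lambda)$ be a median of $r$ given $(v,\lambda)$. W.h.p. the past is reliable, and so are most pasts with its value of $(v,\lambda)$. Hence $|\theta(v,\lambda)-r|\le\rho$ w.h.p., and likewise at the end of the leg.

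Lemma 6.3 gives $\lambda=\lambda^+$ w.h.p., and $r-r^+$ is within $\mathrm{ov}$ of $x(\Lambda)$. Therefore w.h.p.

$$|x(\Lambda)+\theta(w,\lambda)-\theta(v,\lambda)|\le3\rho.\tag2$$

*Label distributions change slowly.* Let $\pi_u$ be the law of the label under $\nu_u$. For all but a negligible fraction of hashes, the laws of $(w,\lambda)$ and $(v,\lambda)$ are at a negligible total variation distance $\gamma$. Fix such a hash. Coupling the two laws and conditioning on their agreement shows that

$$H(\lambda\mid w)-H(\lambda\mid v)=O(\gamma\log^2K+\gamma\log(1/\gamma)).$$

Given $v$, the POI $w$ is independent of $\lambda$. So the left side equals the mean Kullback–Leibler divergence of $\pi_v$ from the law of $\lambda$ given $w$. The latter law is on average within $2\gamma$ of $\pi_w$. By Pinsker's inequality, the mean total variation distance between $\pi_v$ and $\pi_w$ is negligible.

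*Choosing a label.* Correlated sampling [8] draws $\lambda^*(u)\sim\pi_u$ for all $u$ at once. Any two draws disagree with probability at most twice the total variation distance of their laws. Set $\theta(u)=\theta(u,\lambda^*(u))$, or $0$ where this is undefined.

Given $v$ and the hash, both $\lambda$ and $\lambda^*(v)$ have law $\pi_v$ and are independent of the leg. So (2) holds w.h.p. with $\lambda^*(v)$ in place of $\lambda$. Finally, $\lambda^*(w)=\lambda^*(v)$ w.h.p. □

## 7 TILING THE CIRCLE

Count times and levels afresh from a typical point. The *stretch* $\Sigma$ consists of the POIs of the continuation whose level intervals lie in $[0,0.9\delta]$. Since $\delta\ll\Delta$, w.h.p. the stretch lies inside the leg.

**Definition 7.1.** A *tiling* is a random family of arcs $I_u$ on the circle $\mathbb R/\delta\mathbb Z$, independent of the typical point and its continuation, such that $|I_u|\le x_u$ and

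$$E\Big[x(\Sigma)-\Big|\bigcup_{u\in\Sigma}I_u\Big|\Big]=o(\delta).$$

The bracket lies in $[0,\delta]$, so events of probability $o(1)$ may be ignored when we verify this condition.

### 7.1 Smoothing the Clock

For $0<\tau\le1/4$, the *trimmed mean* $\mathcal M_\tau$ of a random variable is the average of its quantiles over $[\tau,1-\tau]$. It is monotone and commutes with adding constants. Appendix A.1 proves two more properties.

- **(M1)** Suppose two laws, with distribution functions $\Phi,\Phi'$, each put mass at most $\tau$ outside an interval $\mathcal I$. Then their trimmed means differ by at most $2\int_{\mathcal I}|\Phi-\Phi'|$.
- **(M2)** For events $E_u$ on a finite probability space,
$$\mathcal M_\tau\Big(\Theta+\sum_ux_u1_{E_u}\Big)-\mathcal M_\tau(\Theta)\ge\sum_ux_u\,(P(E_u)-4\tau)^+.$$

Write the leg as $X_0,X_1,\dots$. Let $\mathcal F_i$ record $\theta$, the checkpoints, and the leg up to time $i$.

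**Lemma 7.2.** *Let $\Theta$ be a function of $\theta$ and the leg. Suppose it lies outside $\mathcal I=[\theta(X_0)-4\rho,\theta(X_0)+4\rho]$ with probability at most $\gamma$. Let $Y_i=\mathcal M_\tau(\Theta\mid\mathcal F_i)$. There are $\omega_i\ge0$ with $E\sum_{i<K}\omega_i=O(\rho\sqrt K)$ such that, with probability at least $1-2\gamma/\tau$, for all $i$,*

$$P(\Theta\notin\mathcal I\mid\mathcal F_i)\le\tau/2\quad\text{and}\quad|Y_{i+1}-Y_i|\le\omega_i .$$

*Proof.* The first inequality follows from Doob's maximal inequality. Let $\Phi_i$ be the conditional distribution function of $\Theta$, and put $\omega_i=2\int_{\mathcal I}|\Phi_{i+1}-\Phi_i|$. The second inequality is then (M1).

For each $s$, the sequence $\Phi_i(s)$ is a martingale in $[0,1]$, so its squared increments have total mean at most $1$. Cauchy–Schwarz gives the bound on $\sum\omega_i$. □

### 7.2 Networks with Rare Returns

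**Lemma 7.3.** *Under the hypotheses of Theorem 3.2, we can sample a tiling for $\varepsilon=K^{-1/2-\zeta}$, $\delta=K^{-\zeta/4}$ and $\Delta=K^{-\zeta/8}$.*

*Proof.* Apply Lemma 6.1 with $\rho=K^{-1/2-\zeta/2}$. Call time $i$ *counted* if $i=0$ or $X_i\ne X_{i-1}$. Let $\ell_i$ be the sum of $x_{X_j}$ over counted $j\le i$.

Among counted visits made before this sum exceeds $1$, those followed by a departure and a return within $K$ moves have expected total length at most $2p_{\rm ret}\ll\rho$. So w.h.p. the final sum $\ell_{\rm end}$ exceeds $x(\Lambda)$ by at most $\rho$. Lemma 7.2 therefore applies to $\Theta=\ell_{\rm end}+\theta(w)$, with $\tau=1/4$.

Let $b(u)$ be the trimmed mean of $\Theta-x_u$ for a leg from $u$. Let $I_u$ be the image of $[b(u),b(u)+x_u)$ on the circle. The Markov property gives $Y_i=\ell_i+b(X_i)$. Thus the interval of a counted visit is $[Y_i-\ell_i,\,Y_i-\ell_{i-1})$, where $\ell_{-1}=0$.

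These intervals are adjacent except for the increments of $Y$. Hence the intervals of the stretch cover all but $2\sum\omega_i$ of $[Y_0-x(\Sigma),Y_0]$, an interval shorter than $\delta$. Since $\rho\sqrt K\ll\delta$, the claim follows. □

### 7.3 Loops

In a general network, a walk may circle through a group of POIs in a random order. We show that such a loop collects almost nothing that was not nearly certain to be collected anyway. In the rest of Section 7, we set

$$\Delta=K^{-1/150},\qquad\delta=K^{-1/100},\qquad\varepsilon=K^{-1+\alpha},\quad0<\alpha\le1/20 .$$

Let $q(u,u')$ be the probability that a leg from $u$ visits $u'$, given the checkpoints. Call $u$ *$\ell$-sticky* if the POIs $u'$ with $q(u,u')\ge1/3$ have total length at least $\ell$. For a typical point,

$$P(v\text{ is }\ell\text{-sticky})=O(\varepsilon/\ell+\Delta).\tag3$$

To see this, consider the event that $x(W)>2$ or the leg outlasts the trip. Its probability is at most $O(\varepsilon)+Ee^{-x(Q)/\Delta}=O(\Delta)$, by (T1). Suppose $v$ is $\ell$-sticky and the event has probability at most $1/6$ given $v$ and the checkpoints. Then $\nu_v(u'\in W,\ x(W)\le2)\ge1/6$ whenever $q(v,u')\ge1/3$. So $E[\min(1,x(W\cap W'))\mid v]\ge\ell/72$. Now (1) and Markov's inequality give (3).

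Let $P_i$ and $R_i$ be the sets of POIs that the leg visits at times at most $i$ and at least $i$, respectively. A *loop* is a pair of leg times $i<j$ with $X_i=X_j$; it *surrounds* the times in $[i,j]$. For a constant $c_0>0$, put $\eta=K^{-c_0}$. The loop is *clean* if

$$x\{u\in P_j\setminus P_i:\ q(X_i,u)<1-\eta\}\le\eta/K .$$

We will use the Hardy–Littlewood maximal inequality. For a measure of total mass $m$ on the line, the points that lie in some interval $I$ of mass above $\kappa|I|$ form a set of length $O(m/\kappa)$.

**Lemma 7.4.** *There is an absolute constant $c_0\in(0,1/25]$, independent of $\alpha$, with the following property. The POIs of the stretch whose first visit is surrounded by an unclean loop have expected length $O(\eta\delta)$.*

*Proof.* Apply Lemmas 6.1 and 7.2 with $\rho=K^{-3/4}$ and $\Theta=x(\Lambda)+\theta(w)$. We may take $\gamma=K^{-c_1}$ for an absolute constant $0<c_1\le1/10$, and $\tau=\sqrt\gamma$. Put $\kappa=K^{-1/5}$ and $\ell=K^{-9/10}$. In this proof, sticky means $\ell$-sticky. We work on the w.h.p. events of Section 6 and Lemma 7.2, including $\mathrm{ov}\le\rho$.

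Consider two measures on the levels of the leg. The first puts mass $\omega_i$ at $x(P_i)$ and has expected total $O(K^{-1/4})$. The second is length restricted to sticky POIs. By (T2) and (3), its expected total is

$$O\big(\rho+(\varepsilon/\ell+\Delta)\Delta\log K\big)\ll\delta.$$

By the maximal inequality, we may discard POIs of expected length $\ll\delta$ so that each remaining POI $v$ has the following property. On every interval containing the level interval of $v$, the two measures have average density at most $\kappa$ and $1/10$, respectively. In particular $v$ is not sticky, so $x_v<\ell$.

Take a loop $(i,j)$ that surrounds the first visit to such a $v$. Put $z=X_i$ and $N=P_j\setminus P_i$. At both times the rest of the leg is a leg $R$ from $z$. For the same $R$, the two values of $\Theta$ differ by $x(N\setminus R)$. So (M2) gives

$$\sum_{u\in N}x_u(1-q(z,u)-4\tau)^+\le Y_j-Y_i\le\kappa(x(N)+\ell).\tag4$$

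Next we bound $x(N)$. Let $N'$ be the set of non-sticky $u\in N$ with $q(z,u)\ge0.9$. A leg from $z$ visits any two members of $N'$ with probability at least $0.8$, hence in one particular order with probability at least $0.4$. So $q(u,u')\ge1/3$ or $q(u',u)\ge1/3$ for all $u,u'\in N'$. Summing over pairs gives $x(N')^2\le2\ell\,x(N')$, so $x(N')\le2\ell$.

By (4) and the density bound, the rest of $N$ has length at most $(20\kappa+\frac1{10})(x(N)+\ell)$. Thus $x(N)\le3\ell$.

Now (4) shows that the $u\in N$ with $q(z,u)<1-8\tau$ have length at most $\kappa\ell/\tau\le K^{-21/20}$. All exponents used were absolute, so a small enough $c_0$ works. □

### 7.4 General Networks

**Lemma 7.5.** *For $\alpha=c_0/100$, we can sample a tiling on every network.*

*Proof.* Apply Lemmas 6.1 and 7.2 again, with the same checkpoints. This time take $\rho=K^{-1+2\alpha}$, $\tau=1/4$ and $\Theta=x(\Lambda)+\theta(w)$. Put

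$$m=\lceil K^{3\alpha}\rceil,\qquad p=\eta^{1/3},\qquad\sigma=\eta^{1/2}/K,\qquad\sigma_1=\eta^{1/4}/K .$$

**The arcs.** Call $u$ *regular* if $x_u\ge K^{-1-\alpha}$ and $u$ is not $\rho$-sticky. A trip has at most $K+1$ POIs. So by (3), (T2) and Corollary 5.4, the irregular POIs of the stretch have expected length $o(\delta)$.

Draw an arrow $u\to u'$ if $u'$ is regular and $q(u,u')\ge1-\eta$. A regular $u$ reaches fewer than $m$ POIs by arrows. Otherwise it would reach $m$ of them within $m$ arrows, each with $q\ge1-m\eta\ge1/3$, and would be $\rho$-sticky.

For regular $v$, let $\mathrm{Anc}(v)$ be the set of POIs that reach $v$, including $v$. Then

$$q(u,v)\ge1-m\eta\quad\text{for all }u\in\mathrm{Anc}(v).\tag5$$

The *class* of $v$ is its strongly connected component. By (5), it has length below $\rho$. Fix an order on $V$, and let $o_v$ be the length of the members of the class that precede $v$. For a leg $R$ from $v$, define

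$$\Theta_v=x(R\setminus\mathrm{Anc}(v))+\theta(\text{end of }R),\qquad b(v)=\mathcal M_{1/4}(\Theta_v).$$

Set $I_v=b(v)+[o_v,o_v+x_v)$, and give irregular POIs empty arcs. We work on the real line until the end of the proof.

**One POI.** For a regular $v$ of the stretch, first visited at time $i$, put $B_v=P_i\cup(R_i\cap\mathrm{Anc}(v))$. We claim that, after discarding POIs of expected length $o(\delta)$, the following hold.

- **(a)** All loops surrounding $i$ are clean, and $R_i\cap P_i\subseteq\mathrm{Anc}(v)$.
- **(b)** $x(B_v\setminus P_i)\le2\rho$ and $|b(v)-Y_i+x(B_v)|\le\sigma_1$.
- **(c)** $|Y_j-Y_i|\le K^{-1/5}(x(P_j\setminus P_i)+\rho)$ for all later leg times $j$.

The first part of (a) is Lemma 7.4. For the second part, take $z\in R_i\cap P_i$ with $z\ne v$. Then $v$ is new in a clean loop at $z$. Since $x_v>\eta/K$, this forces $z\to v$.

Property (c) follows from the maximal inequality, because $K^{1/5}\rho\sqrt K\ll\delta$.

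For (b), Lemma 7.4 and Markov's inequality let us assume that an unclean loop surrounds $i$ with probability at most $p$, given $\mathcal F_i$. Let $C=\{u\in\mathrm{Anc}(v):q(v,u)\ge1-\eta\}$, so that $x(C)<\rho$. Given $\mathcal F_i$, we have two estimates.

- The mean of $x(C\setminus R_i)$ is at most $\eta\rho$. So it exceeds $\sigma$ with probability at most $p$.
- The length of the visited ancestors outside $P_i\cup C$ exceeds $\eta/K$ with probability at most $2p$. Indeed, when it first does, the leg is at an ancestor. By (5) it then returns to $v$ with probability at least $1/2$, which closes an unclean loop.

Under (a) we also have $\Theta=\Theta_v+x(B_v)$, with $\Theta_v$ evaluated on the rest of the leg. Therefore, except with conditional probability $4p$, both $x(B_v)$ and $\Theta-\Theta_v$ are within $\sigma$ of the $\mathcal F_i$-measurable number $x(P_i\cup C)$. Monotonicity and (M1) give

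$$|Y_i-b(v)-x(P_i\cup C)|\le\sigma+O(p\rho)=o(\sigma_1).$$

This proves (b).

**Two nearby POIs.** Let regular $v,v'$ be first visited at times $i<j$, with $x(P_j\setminus P_i)\le5\rho$. Each $v$ has at most $5m$ such partners $v'$. Given $\mathcal F_j$, each of the following statements fails with probability at most $p$, by (5) and Markov's inequality.

- **(d)** If $R_j$ meets $\mathrm{Anc}(v)$, then $v\in R_j$.
- **(e)** If $v\in R_j$, then $R_j$ contains all but length $\sigma$ of $\{u:q(v,u)\ge1-\eta\}$.
- **(f)** $R_j$ contains the class of $v'$.

Discard $v$ if one of these fails for some partner. Since $mp=o(1)$, this removes expected length $o(\delta)$.

Now suppose neither $v$ nor $v'$ was discarded. By (d), and by (a) for $v'$,

$$R_j\cap\mathrm{Anc}(v)\ne\emptyset\ \Longrightarrow\ v\in\mathrm{Anc}(v').\tag6$$

Every POI of $B_v\setminus P_j$ lies in $R_j\cap\mathrm{Anc}(v)$. So (6) gives $B_v\subseteq B_{v'}$. Define the ideal arcs $\tilde I_v=-x(B_v)+[o_v,o_v+x_v)$, and consider two cases.

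*The classes are equal.* By (d), the leg returns to $v$ after time $j$, and this loop is clean. By (e), all but length $2\sigma$ of $P_j\setminus P_i$ then lies in $R_j\cap P_j\subseteq\mathrm{Anc}(v')=\mathrm{Anc}(v)$. Hence $x(B_{v'}\setminus B_v)\le2\sigma$, and the ideal arcs overlap by at most $2\sigma$.

*The classes differ.* By (f), the class of $v'$ lies in $B_{v'}$ and in $R_i$. Suppose one of its members were in $B_v$. By (a), that member would be in $\mathrm{Anc}(v)$. Then $v'\in\mathrm{Anc}(v)$, and (6) would make the classes equal. So the class of $v'$ lies in $B_{v'}\setminus B_v$, and the ideal arcs are disjoint.

In both cases, (b) and (c) give $|I_v\cap I_{v'}|=O(\sigma_1)$. Summed over the partners of $v$, this is $O(m\sigma_1)=o(x_v)$.

**Two distant POIs.** By (b), $\tilde I_v\subseteq-x(P_i)+[-2\rho,\rho]$. If $\ell=x(P_j\setminus P_i)>5\rho$, the ideal arcs are at distance at least $0.4\ell$. By (b) and (c), the actual arcs are then disjoint.

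So the union of the remaining arcs falls short of $x(\Sigma)$ by $o(\delta)$ in expectation. These arcs lie in an interval of length $0.9\delta+O(\rho)<\delta$, so reduction modulo $\delta$ loses nothing. □

## 8 ROUNDING A TILING

A random point of the circle selects POIs that are evenly spaced along most walks. Small tiling errors could still add up over a whole trip. We prevent this by a correction that turns the total deviation into a martingale, up to small errors.

**Lemma 8.1.** *A tiling yields a good sampler.*

### 8.1 The Sampler

Draw the arcs and a uniform point $\varphi$ of the circle, and let $T=\{u:\varphi\in I_u\}$. Let an auxiliary set $U$ contain each $u$ independently with probability $1-e^{-10x_u/\delta}$. Put $T'=T\setminus U$. The POIs of $T\cup U$ are *marked*.

For $v\in T'$, let $g(v)$ be the probability that a walk from $v$ visits no other POI of $T'$ before it visits $U$. A *burst* from $v$ is the set of POIs of $T'$ visited before $U$. Its *weight* $H$ is the sum of $g$ over this set. We have

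$$EH\le1,\qquad EH^2\le E\sum_{u\in\text{burst}}(2g(u)-g(u)^2)\le2.\tag7$$

For the first bound, $EH$ is the expected number of members whose first visit is followed by no other member before $U$. There is at most one such member. For the second, expand the square. After the first visit to $u$, the mean weight still to come is at most $1-g(u)$.

For $u\in U$, follow a walk from $u$ to its first marked POI other than $u$. If that POI is in $T'$, let $S_u$ be the weight of the burst starting there. Otherwise let $S_u=0$. Write $s(u)=ES_u\le1$.

Let $\chi$ equal $g$ on $T'$, $-s$ on $U$, and $0$ elsewhere. Put $\bar\chi=E_U\chi$. The sampler outputs

$$y=x/4+\beta\delta\,(\bar\chi-E_\varphi\bar\chi),\qquad\beta=10^{-3}.$$

Since $-\min(1,10x_v/\delta)\le\bar\chi_v\le1_T(v)$ and $P(v\in T)\le x_v/\delta$, we get

$$E_\varphi y=x/4,\qquad\beta\delta\,\bar\chi_v^+\le y_v\le1,\qquad y_v-x_v/4\ge-11\beta x_v.\tag8$$

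### 8.2 Proof of Lemma 8.1

**The trip law.** Draw $W$ from $\mu$ conditioned on $x(W)\ge\delta^{10}$. By Lemma 5.1, this law is within $O(\varepsilon/\delta^{10})=o(\delta)$ of the law of $W$ under $\nu$, and its normalizing constant is $1+o(\delta)$.

Let $t_0$ be the first time the visited length reaches $\delta^{10}$. Let $t_1$ be the first time it reaches $1$, or the end of the trip if that is earlier. After $t_0$ the walk is an ordinary walk. The POIs visited by time $t_1$ form $W^\circ$. The counts $n_T=|T\cap W^\circ|$ and $n_U=|U\cap W^\circ|$ satisfy

$$En_T\le\frac{1+o(1)}\delta,\qquad En_U\le\frac{10+o(1)}\delta,\qquad En_U^2=O(\delta^{-2}).$$

**A rare event.** A *defect* is either of the following:

- a marked POI visited by time $t_0$;
- a pair of distinct marked POIs, at least one of them in $U$, visited in a pattern $u\dots u'\dots u$ by time $t_1$.

The length visited by $t_0$ has mean at most $\delta^{10}+O(\sqrt\varepsilon)$, because $E\sum_{v\in W^\circ}x_v^2=O(\varepsilon)$. In a defective pair, one POI belongs to $A\cap Q$ at the first visit to the other. By Corollary 5.4, the expected number of defects is therefore

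$$O(\delta^9+\sqrt\varepsilon/\delta^2)=O(\delta^9).$$

Let $\mathcal E$ be the event that there is a defect.

**The martingale.** Below, $\sum_u$ ranges over the $u\in U$ first visited in $(t_0,t_1]$, and $S_u$ is evaluated on the walk from that visit. Each $S_u$ is determined by the time of the next visit to $U\setminus\{u\}$. So $M=\sum_u(S_u-s(u))$ is a sum of martingale differences, and

$$EM=0,\qquad EM^2=E\sum_u(S_u^2-s(u)^2)=O(1/\delta).$$

Outside $\mathcal E$, the bursts of the $S_u$, together with an initial burst, partition $T'\cap W^\circ$. The only exception is that the last burst may run beyond $t_1$. Hence, outside $\mathcal E$,

$$\sum_{v\in W^\circ}\chi_v=Z:=M+H_1-H_2,$$

where $H_1$ is the weight of the initial burst and $H_2$ is the weight of the overrun. Set $H_1=H_2=0$ on $\mathcal E$. Each is at most the weight of a burst started at a stopping time, so each has second moment at most $2$. We claim that

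$$E\Big|\sum_{v\in W^\circ}\chi_v-Z\Big|=o(1).\tag9$$

On $\mathcal E$, Cauchy–Schwarz handles $|Z|$ and the terms from $U$. For the terms from $T'$, cut $[0,t_1]$ into pieces at all visits to $U$. At most $n_U+1$ pieces are initial or follow the last visit to a POI of $U$. Every POI of $T'$ in another piece, or visited by $t_0$, belongs to a defect. These POIs contribute $O(\delta^9)$.

Let $G_j$ be the sum of $g$ over the POIs of $T'$ first visited in piece $j$ and after $t_0$. The expansion in (7) gives $E\sum_jG_j^2\le En_T$. The remaining contribution is therefore at most

$$\big(E[(n_U+1)1_{\mathcal E}]\big)^{1/2}(En_T)^{1/2}=o(1).$$

This proves (9).

**Using the tiling.** Take a typical point $v$ and condition on $v\in U$. By the definition of $g$, the value $s(v)$ is at least the probability that the burst of $S_v$ has exactly one member.

Generate the rest of $U$ by a Poisson process of rate $10/\delta$ on the levels of the continuation beyond $x_v$. Let its first point be $x_v+\ell\delta$, and suppose this is at most $0.9\delta$. The POIs before it form a prefix $\Sigma'$ of the stretch. W.h.p. $a+\delta<x(W^\circ)$ and all POIs of $W^\circ$ have length at most $\delta^2$. In that case $x(\Sigma')\ge\ell\delta-\delta^2$.

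The points of the circle that lie in exactly one arc of $\Sigma'$ have total length at least

$$2\Big|\bigcup_{u\in\Sigma'}I_u\Big|-x(\Sigma')\ \ge\ x(\Sigma')-2\Big(x(\Sigma)-\Big|\bigcup_{u\in\Sigma}I_u\Big|\Big).$$

Excluding the arc of $v$ costs at most $\delta^2$. By Definition 7.1, the mean of $s(v)$ is thus at least

$$\int_0^{0.9}10\,\ell e^{-10\ell}\,d\ell-o(1)\ge0.0998-o(1).$$

Also $P(u\in U)=(10-o(1))x_u/\delta$ when $x_u\le\delta^2$. Summing over the trip, and then using Cauchy–Schwarz, gives

$$E\sum_us(u)\ge\frac{0.997}\delta,\qquad E\sum_us(u)^2\ge\frac{0.099}\delta.\tag{10}$$

**Second moments.** Apply (7) to each $S_u$. The resulting sum of terms $2g-g^2$ is at most $n_T+2H_2$ outside $\mathcal E$. On $\mathcal E$ it is at most $2\sum_uS_u\le2(|M|+n_U)$. Hence $E\sum_uS_u^2\le(1+o(1))/\delta$, and (10) yields

$$EZ^2\le(0.901+o(1))/\delta.\tag{11}$$

By (9), (10) and $EZ=O(1)$, the sum of $g$ over $T'\cap W^\circ$ has mean at least $0.997/\delta-O(1)$. We also have $(\bar\chi_v^+)^2\ge1_T(v)(2\bar\chi_v-1)$. When we sum the right side over $W^\circ$, the terms coming from $-s$ contribute only $O(\delta^{-2}E\sum x_v^2)=o(1)$. Therefore

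$$E\sum_{v\in W^\circ}(\bar\chi_v^+)^2\ge0.99/\delta.\tag{12}$$

**The miss probability.** Put

$$\Xi=\sum_{v\in W^\circ}(y_v-x_v/4),\qquad D=\tfrac12\beta^2\delta^2\sum_{v\in W^\circ}(\bar\chi_v^+)^2.$$

By (8), $E\Xi=0$, $\Xi\ge-0.022$ and $0\le D\le\delta(1+|\Xi|)$. By (12), $ED\ge0.495\beta^2\delta$. The inequality $1-y\le e^{-y-y^2/2}$ gives

$$E\,\mathrm{miss}_W(y)\le E\,e^{-x(W^\circ)/4-\Xi-D}\le e^{-1/4}Ee^{-\Xi-D}+o(\delta).$$

Let $\Xi_0=\beta\delta(E_UZ-E_{\varphi,U}Z)$. By (9) and (11),

$$E|\Xi-\Xi_0|=o(\delta),\qquad E\Xi_0^2\le0.902\beta^2\delta.$$

Let $\Psi(t)=e^{-t}-1+t$ for $t\ge-0.022$, and extend it by its tangent to the left. This function is $1$-Lipschitz and at most $0.512t^2$. So

$$\Psi(\Xi+D)\le0.512\big((1+\delta)|\Xi_0|+\delta\big)^2+2|\Xi-\Xi_0|.$$

Consequently,

$$Ee^{-\Xi-D}\le1-(0.495-0.512\cdot0.902)\beta^2\delta+o(\delta)=1-\Omega(\delta).$$

Since $\varepsilon\ll\delta$, the sampler is good. □

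### 8.3 Proofs of Theorems 3.1 and 3.2

Choose the parameters of Lemma 7.5 for Theorem 3.1, and those of Lemma 7.3 for Theorem 3.2. Consider the correct guess $o$.

If $x$ is not successful and the sampler of Lemma 5.3 is not good, then (1) holds. In that case the respective lemma supplies a tiling, and Lemma 8.1 supplies a good sampler. By Lemma 5.2 and $\varepsilon\ge1/K$, Algorithm 1 has a successful candidate with probability $1-o(1)$.

Lemma 3.3 then gives ratio $\psi+\varepsilon/4$. This is the ratio of Theorem 3.2, and it gives Theorem 3.1 with $c=\alpha/2$. Appendix A.2 accounts for the running time. □

## 9 CONCLUSIONS

We showed that the Markov structure of GIM improves its approximation guarantee for large $K$. The surplus over $1-\frac1e$ rises from $\Theta(1/K)$ to $K^{-1+c}$ on all networks, and to nearly $K^{-1/2}$ when returns are rare. We have not proved a matching hardness bound. It also remains open whether the exponent $1/2$ can be approached on all networks, and whether the running time can be made polynomial in $K$.

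## REFERENCES

[1] A. A. Ageev and M. I. Sviridenko. 2004. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.* 8, 3.

[2] K. Baliga, A. Xie, and A. Byju. 2026. Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly $\beta^\star\approx0.42944$. arXiv:2611.13575.

[3] S. Bhore, T. M. Chan, and P. Manurangsi. 2026. Approximation algorithms for geometric maximum coverage. arXiv:2607.29160.

[4] M. Datar, N. Immorlica, P. Indyk, and V. S. Mirrokni. 2004. Locality-sensitive hashing scheme based on $p$-stable distributions. In *SoCG*.

[5] U. Feige. 1998. A threshold of $\ln n$ for approximating set cover. *J. ACM* 45, 4.

[6] A. Gutfraind, A. Hagberg, and F. Pan. 2009. Optimal interdiction of unreactive Markovian evaders. arXiv:0903.0173.

[7] S. Khuller, A. Moss, and J. Naor. 1999. The budgeted maximum coverage problem. *Inform. Process. Lett.* 70, 1.

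[8] J. Kleinberg and É. Tardos. 2002. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *J. ACM* 49, 5.

[9] J. B. Lasserre. 2001. An explicit exact SDP relaxation for nonlinear 0-1 programs. In *IPCO*.

[10] R.-H. Li, J. X. Yu, X. Huang, and H. Cheng. 2013. Random-walk domination in large graphs: Problem definitions and fast solutions. arXiv:1302.4546.

[11] P. Liu and B. Tao. 2026. Algorithms and complexity of influence maximization on directed acyclic graphs. arXiv:2606.00585.

[12] P. Manurangsi. 2018. A note on Max $k$-Vertex Cover: Faster FPT-AS, smaller approximate kernel and improved approximation. arXiv:1810.03792.

[13] M. Sviridenko. 2004. A note on maximizing a submodular set function subject to a knapsack constraint. *Oper. Res. Lett.* 32, 1.

[14] K. Zhang, J. Zhou, D. Tao, P. Karras, Q. Li, and H. Xiong. 2020. Geodemographic influence maximization. In *KDD*.

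## A APPENDIX

### A.1 Properties of the Trimmed Mean

The trimmed mean is the mean of the law whose distribution function is $(\Phi-\tau)/(1-2\tau)$, clipped to $[0,1]$. This transformation of $\Phi$ is $2$-Lipschitz. Under the hypothesis of (M1), both transformed laws are supported in $\mathcal I$. This proves (M1).

For (M2), let $G=\sum_ux_u1_{E_u}$. Split $[0,1]$ into finitely many intervals of $t$ on which the order of the outcomes by $\Theta+tG$ is constant. On each interval,

$$\mathcal M_\tau(\Theta+tG)=E[f\cdot(\Theta+tG)]$$

for a fixed weight $f$ with $0\le f\le1/(1-2\tau)$ and $Ef=1$. The derivative in $t$ is $\sum_ux_uE[f1_{E_u}]$. Each expectation in this sum is nonnegative and at least

$$1-\frac{1-P(E_u)}{1-2\tau}\ge P(E_u)-4\tau.$$

Integrating over $t$ gives (M2). □

### A.2 Running Time

As is customary, we treat semidefinite optimization and Gaussian sampling as exact. There are $n^{O(K)}$ trips, and the relaxation has size $n^{O(K)}$. Enumerating trips gives $F$, $\nu$, the sampler of Lemma 5.3, the features, and the label distributions and medians. For fixed checkpoints and marked sets, the values $q$, $g$ and $s$ come from linear systems for hitting probabilities. The clock used in Lemma 7.4 serves only the analysis.

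Two quantities are estimated by polynomially many samples, with total failure probability at most $K^{-2}$.

First, a leg has at most $K^2$ moves in expectation, so the quantiles defining $b(u)$ are $O(K^2)$. Empirical distribution functions and (M1) give each $b(u)$ to within $K^{-3}$. W.h.p. the stretch has at most $K+1$ POIs. So the tiling error changes by $o(\delta)$.

Second, $T$ takes at most $2n+1$ values as $\varphi$ varies. For each value,

$$\bar\chi_v=1_T(v)\,E_U[g(v)1_{v\notin U}]-P(v\in U)\,E_U[s(v)\mid v\in U].$$

We replace the two expectations by sample means, accurate to $K^{-3}$, and then average over $\varphi$ exactly. The sample means lie in $[0,1]$, so (8) still holds exactly. The miss probability changes by $O(K^{-2})=o(\delta)$.
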